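\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\DCV}{DCV}
\newcommand{\ass}[1]{\medskip\noindent\textbf{Assumption #1.}\ }

\title{Consistency of Double Cross Validation for the Number of Factors:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeng, Xia and Zhang (2019) state that double cross validation (DCV) consistently estimates the number of factors under either of two sets of conditions on the idiosyncratic errors. We show that the statement is false under both: two correlated errors are enough to make DCV select too many factors. We then give a short proof of the corrected theorem. It adds three conditions that the original argument uses tacitly, and none of the three can be deleted. The proof applies to a resolvent the fact that cross-validation error is at least training error. Under the first set of conditions it uses no random matrix theory. Under the second it uses only a classical bound on the largest eigenvalue, and needs neither eigenvalue spacings nor stability of eigenvectors. Leave-one-out validation is covered in both cases.
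\end{abstract}

\section{Introduction}

The number of factors in a large panel is usually chosen by an information criterion \citep{BN02} or from the pattern of the sample eigenvalues \citep{On10}. Cross validation is attractive because it needs no penalty function. \citet{Bro08} review its versions for principal components, and \citet{OW16} and \citet{WC20} study procedures that hold out both rows and columns. The double cross validation (DCV) of \citet{ZXZ}, hereafter ZXZ, estimates the loadings without one fold of observations. It then predicts each entry of a held-out observation from the other entries. Theorem~1 of ZXZ asserts that the resulting estimator is consistent under their Assumptions 1--4 together with either 5.a or 5.b.

That theorem cannot be proved as stated, because it is false. Suppose that two idiosyncratic errors have unit variance and correlation $3/4$, which both assumptions permit. A superfluous factor lets DCV predict each of these errors by the other. Their total prediction error drops from $2$ to $1$, so the superfluous factor is selected. The proof in ZXZ misses this because its Lemma~7 asserts, without argument, that all regression leverages tend to zero.

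In this paper we correct the theorem and give a simpler proof. The correction, Assumption~6, asks for vanishing leverages, for a margin in two strict inequalities, and, under 5.a only, for a variance bound on held-out squared errors. Everything else keeps its original generality, including finite fourth moments and the permitted fold sizes. The underfitting half of the theorem needs no correction. We also verify the leverage condition under 5.b whenever the error covariance produces no outlying sample eigenvalue.

The only earlier proof known to us is that of ZXZ. It has fourteen lemmas and relies on edge universality \citep{BPZ15}, on limiting eigenvector overlaps \citep{LP11}, and on a covariance calculation with two folds removed. We use none of these. The task is to bound the held-out variance explained by superfluous components, and one deterministic inequality (Lemma~\ref{lem:compare}) bounds it by a multiple of the in-sample variance. Under 5.a the multiple tends to one and the proof ends there. Under 5.b one further lemma compares the bound with the population variance along the same components.

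Several ingredients have precedents. That cross-validation error is at least training error for an empirical risk minimizer appears in \citet{KR99}. Following a resolvent through low-rank updates is familiar from \citet{BSS12}, and deleting rows to gain independence is the usual cavity method. \citet{BN20} simplify other parts of factor theory by working with matrix norms. The multiple just mentioned is the shrinkage factor of predicted scores, found for separated spikes by \citet{LZW10} and \citet{DL16}; see also \citet{LP11}. \citet{LTWX26} use local laws to prove delocalization of superfluous components, with rates, for subexponential errors.

Sections~\ref{sec:model} and~\ref{sec:dcv} define the model and the criterion. Section~\ref{sec:theory} states the corrected theorem, Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:end} concludes. The theorem is proved in the Appendix.

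\section{Factor model and its principal components}\label{sec:model}

We observe the $n\times p$ matrix
\[
X=FL^\top+E,\qquad\text{with rows }\ x_i=Lf_i+e_i .
\]
The factor matrix $F$ is $n\times d_0$, the loading matrix $L$ is $p\times d_0$ with rows $l_s$, and $d_0\ge1$ is fixed. Put $S=X^\top X/n$ and $T=E^\top E/n$. We write $\lambda_l(A)$ for the $l$-th largest eigenvalue of $A$, and $\lambda_l=\lambda_l(S)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Limits are taken as $n,p\to\infty$, and $c,C$ are positive constants that may change from line to line.

\section{Double cross validation for the number of factors}\label{sec:dcv}

Partition the rows into folds $M_1,\dots,M_K$ of sizes $n_k$, and let $n_*=\max_kn_k$. A subscript $k$ on $X$, $F$ or $E$ keeps the rows in $M_k$, and a subscript $-k$ deletes them. Let $S_k=X_{-k}^\top X_{-k}/n$ have eigenvalues $\lambda^k_1\ge\lambda_2^k\ge\cdots$ and orthonormal eigenvectors $\phi^k_l$, chosen as functions of $X_{-k}$. The loadings fitted with $d$ factors span the range of
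\[
P_k^d=\sum_{l\le d}\phi_l^k\phi_l^{k\top},
\]
and the \emph{leverages} are $w_s^{k,d}=(P_k^d)_{ss}$. By the leave-one-out formula for least squares, the criterion of ZXZ is
\[
\DCV(d)=\frac1{np}\sum_{k=1}^K\sum_{i\in M_k}\sum_{s=1}^p\frac{\{(I-P_k^d)x_i\}_s^2}{(1-w_s^{k,d})^2}.
\]
The estimator $\widehat d$ minimizes $\DCV(d)$ over $0\le d\le d_{\max}$, where $d_{\max}>d_0$ is fixed. We write $\omega_d=\max_{k,s}w_s^{k,d}$.

\section{Asymptotic consistency of the estimation}\label{sec:theory}

Assumptions 1--5 are those of ZXZ. Moment bounds are uniform in all indices, and bounds on random eigenvalues need only hold with probability tending to one.

\ass{1} The eigenvalues of $F^\top F/n$ lie in $[c,C]$, and $\E\|f_i\|^4\le C$.

\ass{2} The eigenvalues of $L^\top L/p$ lie in $[c,C]$, and $\E\|l_s\|^4\le C$.

\ass{3} With $\tau_{ij,st}=\E e_{is}e_{jt}$ and $\gamma_{ij}=\E e_i^\top e_j/p$:
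\begin{enumerate}\itemsep0pt
\item $\E e_{is}=0$ and $\E e_{is}^4\le C$;
\item $\gamma_{ij}\le C$ and $\sum_j\gamma_{ij}^2\le Cn$;
\item $\sum_{s,t}\max_i|\tau_{ii,st}|\le Cp$;
\item $\sum_{i,j,s,t}|\tau_{ij,st}|\le Cnp$;
\item $\operatorname{Var}(\sum_ie_{is}e_{it})\le Cn$;
\item $\|\sum_if_ie_{is}\|^2\le Cn$;
\item $\|\sum_sl_se_{is}\|^2\le Cp$.
\end{enumerate}

\ass{4} $n_*=o(n^{1/3})$ and $Kn_*\le Cn$.

\ass{5.a} $\E(e_{is}^2\mid F_{-k}L^\top)=\sigma^2$ for $i\in M_k$, and $\lambda_1(T)<2\sigma^2$.

\ass{5.b} $p/n\to\rho\in(0,\infty)$ and $E=Y\Sigma^{1/2}$. The entries of $Y$ are i.i.d.\ from a fixed law with mean zero, variance one and finite fourth moment, and $Y_k$ is independent of $(L,F_{-k},Y_{-k})$. The matrices $\Sigma$ and $2\diag(\Sigma)-\Sigma$ are positive definite, and the spectral distribution of $\Sigma$ converges to a law $H$.

\medskip
The independence in 5.b is written in the joint form in which ZXZ use it in their Lemma~13. Parts 6 and 7 of Assumption~3 may be read surely, as printed in ZXZ, or in expectation. Our proof uses only parts 1 and 5 of that assumption. The correction is as follows.

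\ass{6}
\begin{enumerate}\itemsep0pt
\item $\omega_{d_{\max}}\to0$ in probability.
\item Under 5.a, $\lambda_1(T)\le2\sigma^2-c$. Under 5.b, $2\diag(\Sigma)-\Sigma\succeq cI$.
\item Under 5.a, $\E\{(\sum_sa_se_{is}^2)^2\mid X_{-k}\}\le C\|a\|^2$ for $i\in M_k$ and all $a\in\mathbb R^p$ with $\sum_sa_s=0$.
\end{enumerate}

Each part supplies a step that ZXZ take without justification. Part~1 is asserted in the proof of their Lemma~7. The last line of that proof replaces weighted squared errors by their expectations, which part~3 allows. Part~2 is needed at the end of their main proof, where a strict inequality has to survive an $o_p(1)$ error.

\begin{thm}\label{thm:main}
Let Assumptions 1--4 hold, together with 5.a or 5.b. Then $\Prob(\widehat d<d_0)\to0$. If Assumption~6 also holds, then
\[
\lim_{n,p\to\infty}\Prob(\widehat d=d_0)=1 .
\]
\end{thm}

The leverage condition follows from a subcriticality condition of the kind assumed by \citet{BPZ15}, whose results ZXZ invoke. Define
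\begin{equation}\label{eq:psi}
\psi_{\rho,H}(\alpha)=\frac1\alpha+\rho\int\frac{t}{1-\alpha t}\,dH(t).
\end{equation}

\begin{prop}\label{prop:lev}
Let Assumptions 1--4 and 5.b hold. If $\psi_{\rho,H}$ has a critical point $\alpha>0$ with $\alpha\limsup\|\Sigma\|<1$, then Assumption 6.1 holds.
\end{prop}

\begin{rem}
Such a point exists if $t_+=\sup\operatorname{supp}H>0$, $\|\Sigma\|\to t_+$ and $\int(t_+-t)^{-2}dH(t)=\infty$. This includes $\Sigma=\sigma^2I$ and the covariances of the designs (E1), (E3) and (E4) of ZXZ. These also satisfy Assumption 6.2, so for them the theorem holds as originally stated.
\end{rem}

\section{Counterexamples}\label{sec:counter}

\begin{prop}
Assumptions 1--4 do not imply consistency together with 5.a, nor together with 5.b. Theorem~\ref{thm:main} becomes false if any one part of Assumption~6 is deleted.
\end{prop}

Three examples prove this. In each, $d_0=1$, $d_{\max}=2$, $f_i=1$, $L$ is deterministic, and the folds are single rows. We show that $\Delta=p\{\DCV(2)-\DCV(1)\}$ is negative, so that $\widehat d\ne d_0$. In Examples~\ref{ex:a} and~\ref{ex:dep} we let $n\to\infty$ with $p$ fixed. The constants in the assumptions do not depend on $p$, so the conclusion persists when $p\to\infty$ slowly enough.

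\begin{exa}[Assumption 5.a]\label{ex:a}
Fix $m\ge2$, $r\in(1/m,1/(m-1))$ and $p\ge2m+2$. Let $L$ have $m$ zeros followed by $q=p-m$ ones. Let $\Sigma$ be block diagonal with blocks
\[
B=(1-r)I_m+r\mathbf 1\mathbf 1^\top\qquad\text{and}\qquad\tfrac{q}{q-1}\bigl(I_q-\mathbf 1\mathbf 1^\top/q\bigr).
\]
Set $E=\sqrt n\,O\Sigma^{1/2}$, where $O$ is uniformly distributed among $n\times p$ matrices whose columns are orthonormal and orthogonal to $F$. Then, surely,
\[
T=\Sigma,\qquad F^\top E=0,\qquad EL=0,\qquad\lambda_1(T)=1+(m-1)r<2 .
\]
Moreover $\E e_{is}=0$, $\E e_{is}^2=1$ and $\E e_{is}^4\le3$. The covariance $\tau_{ij,st}$ equals $\Sigma_{st}$ for $i=j$ and $-\Sigma_{st}/(n-1)$ otherwise, and $\sum_t|\Sigma_{st}|\le2$. So Assumptions 1--4 and 5.a hold in their most literal reading.

The matrix $S=LL^\top+\Sigma$ has two simple leading eigenvalues. The eigenvectors are $L/\|L\|$ and the constant unit vector $v$ on the first block. Since $\max_i\|x_i\|^2/n\to0$ in probability, the training eigenvectors converge to these, up to sign, uniformly over the folds. In the limit, the second block contributes equally to $\DCV(1)$ and $\DCV(2)$. An entry of the first block is predicted by zero when $d=1$, and by the mean of the other $m-1$ entries when $d=2$. Hence, in probability,
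\[
\Delta\to m\Bigl\{\frac{(1-r)m}{m-1}-1\Bigr\}=\frac{m(1-mr)}{m-1}<0 .
\]

The same limit holds when the rows of $E$ are i.i.d.\ $N(0,\Sigma)$. The assumptions then hold with 3.6 in expectation, and 6.3 holds too, since $2\sum_{s,t}a_sa_t\Sigma_{st}^2\le4\|a\|^2$. With $m=2$ only part~1 of Assumption~6 fails. With $m\to\infty$ slowly only part~2 fails.
\end{exa}

\begin{exa}[Assumption 5.b]
Take $L$, $B$ and $v$ as above with $m=2$ and $r=3/4$. Let the rows of $E$ be i.i.d.\ $N(0,\Sigma)$, where $\Sigma$ now has blocks $B$ and $I_{p-2}$. Then $2\diag(\Sigma)-\Sigma\succeq I/4$.

Suppose first that $p\to\infty$ and $p/n\to0$. Uniformly in $i$ and in operator norm,
\[
S_i=(1-1/n)a_ia_i^\top+\Sigma+o_p(1),
\]
where $a_i-L$ is the mean of the training errors and has norm $o_p(1)$. The Davis--Kahan theorem gives $\|(I-P_i^1)a_i\|=O_p(p^{-1/2})$. Thus $(I-P_i^1)L=o_p(1)$ and $P_i^1=P+o_p(1)$, where $P=LL^\top/\|L\|^2$. Compressing $S_i$ by $I-P_i^1$ leaves $(I-P)\Sigma(I-P)+o_p(1)$, so $P_i^2=P+vv^\top+o_p(1)$. As the ranks are bounded, the leverage vectors are approximated in $\ell^1$.

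Split each weight $(1-w)^{-2}$ into $1$ and a remainder, and recall that $e_i$ is independent of $P_i^d$. The unit weights contribute $-v^\top\Sigma v+o_p(1)=-7/4+o_p(1)$ to $\Delta$. In the remainders the coordinates $s>2$ cancel up to $o_p(1)$. Each of $s=1,2$ contributes $3\operatorname{Var}\{(e_{i1}-e_{i2})/2\}=3/8$ in the limit. Hence $\Delta\to-1$ in probability.

It follows that for some fixed $\rho>0$ and $p=\lfloor\rho n\rfloor$, we have $\Prob(\Delta<0)\ge1/2$ for all large $n$. Otherwise a diagonal sequence with $p\to\infty$ and $p/n\to0$ would contradict the limit just found. This model satisfies Assumptions 1--4 (with 3.6 and 3.7 in expectation), 5.b and 6.2.
\end{exa}

\begin{exa}[Dependent rows]\label{ex:dep}
Let $L=\mathbf 1$ and $p=2q$, with $q\ge4$ a power of two. On half $j\in\{1,2\}$ of the coordinates take a Hadamard basis, consisting of the constant vector, a vector $\sqrt q\,v_j$, and $q-2$ further sign vectors $z_j$. For $n$ divisible by $12(q-2)$, let the rows of $E$ form three groups of equal size:
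\[
\pm v_1,\qquad\pm2v_1\pm\alpha_1z_1,\qquad\pm\sqrt{5-6/n}\;v_2\pm\alpha_2z_2 .
\]
Within a group, all signs and all $z_j$ occur equally often. Choose $\alpha_1,\alpha_2$ so that $T$ has unit diagonal, and put the rows in uniformly random order. The eigenvalues of $T$ along $v_1$ and $v_2$ are $5/3$ and $5/3-2/n$, and the others are at most $7/6+1/n$. The entries are bounded, $T$ is deterministic with bounded absolute row sums, $F^\top E=0$ and $EL=0$. As in Example~\ref{ex:a}, Assumptions 1--4 and 5.a hold, and so does 6.2.

As $n\to\infty$, $S_i$ converges to a matrix whose second eigenvalue is double, with eigenspace spanned by $v_1,v_2$. On that space the term of order $1/n$ in $nS_i/n$ is $-1/n$ times $\diag(1,2)$, $\diag(4,2)$ or $\diag(0,7)$, according to the group of row $i$. By first-order perturbation theory, $\phi_2^i$ tends, up to sign, to $v_1$, $v_2$ or $v_1$ respectively. All leverages are at most $3/p+o(1)$, so 6.1 holds. In the limit the second factor predicts the rows of the first group exactly. For the other rows it is supported on the half where their errors vanish, and it changes nothing. Hence $\Delta\to-\frac13(1-1/p)^{-2}$, and 6.3 cannot be deleted.
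\end{exa}

\section{Concluding remarks}\label{sec:end}

When leverages are small, DCV charges each superfluous component twice the average of the error variances, weighted by the squared entries of that component. Consistency holds when the held-out variance along the component stays below this charge. For a component concentrated on a few correlated variables this approximation fails, and the component may truly improve prediction. The leverages are computed along with the criterion, so they can be inspected in practice. We do not claim that Assumption~6 is the weakest possible repair. In particular, our examples show the need for a margin only under 5.a.

\appendix
\section{Proofs}

Throughout, Assumptions 1--4 hold together with 5.a or 5.b. In a sum over $i$, the letter $k$ denotes the fold containing $i$. Let $D=\sigma^2I$ under 5.a and $D=\diag(\Sigma)$ under 5.b. For $d_0<d\le d_{\max}$ put
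\[
Q_k=P_k^d-P_k^{d_0},\qquad\Gamma_d=\frac1n\sum_k\|X_kQ_k\|_F^2 .
\]
Thus $\Gamma_d$ is the held-out variance explained by the superfluous components.

Under 5.b we use three classical facts. Let $Y$ be $m\times p$ with entries as in 5.b, and let $p/m\to\rho'\in(0,\infty)$. Let $W\succeq0$ be deterministic, with bounded norm and spectral distribution $H_p\to H'$.
\begin{itemize}
\item[(R1)] $\|Y\|/\sqrt m\to1+\sqrt{\rho'}$ in probability \citep{YBK88}.
\item[(R2)] The spectral distribution of $YWY^\top/m$ converges in probability to a law $\mu_{\rho',H'}$ \citep{Si95}. Let $\psi=\psi_{\rho',H'}$ as in \eqref{eq:psi}, and let $\alpha>0$ satisfy $\alpha\sup\operatorname{supp}H'<1$. If $\psi'(\alpha)<0$, then $\psi(\alpha)$ lies outside the support of $\mu_{\rho',H'}$. If $\psi'(\alpha)=0$, it is the upper endpoint of the support \citep{SC95}.
\item[(R3)] Let $[a,b]\subset(0,\infty)$ lie in an open interval that misses the support of $\mu_{p/m,H_p}$ for all large $m$. Then, with probability tending to one, $YWY^\top/m$ has no eigenvalue in $[a,b]$ \citep[Theorem~1.1]{BS98}.
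\end{itemize}
We also use the elementary bounds $\operatorname{Var}(y^\top Ay)\le C\|A\|_F^2$ and $\E(a^\top y)^4\le C\|a\|^4$ for a row $y$ of $Y$.

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Too few factors.} By Lemma~\ref{lem:basic}, $\DCV(d_0)=\|E\|_F^2/(np)+o_p(1)$. Let $d<d_0$, and let $P^d$ project onto $d$ leading eigenvectors of $S$. Lemma~\ref{lem:compare}(i), applied to $S$ and $S_k$, gives $\|X_kP_k^d\|_F\le\|X_kP^d\|_F$. The weights in $\DCV(d)$ are at least one, and $\lambda_l\ge\lambda_{l+d_0}(T)$ by Weyl's inequality. So, with probability tending to one,
\[
p\,\DCV(d)\ge\sum_{l>d}\lambda_l\ge\lambda_{d_0}+\sum_{l>2d_0}\lambda_l(T)\ge cp+\|E\|_F^2/n-C .
\]
Hence $\DCV(d)-\DCV(d_0)\ge c+o_p(1)$, which is the first assertion.

\emph{Too many factors.} Let Assumption~6 hold and $d\ge d_0$. By Lemmas~\ref{lem:basic} and~\ref{lem:gaina}, $(I-P_k^d)x_i=e_i+\delta_i$ with $\sum_i\|\delta_i\|^2=O_p(n)$. Assumption 6.1 gives $\sum_{i,s}w_s^{k,d}\delta_{is}^2=o_p(n)$. It also gives $(1-w)^{-2}=1+\{2+o_p(1)\}w$, uniformly over the leverages $w$. Lemma~\ref{lem:penalty} and the Cauchy--Schwarz inequality then yield
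\[
p\,\DCV(d)=\frac1n\sum_k\|X_k(I-P_k^d)\|_F^2+2\sum_k\frac{n_k}n\tr(P_k^dD)+o_p(1).
\]
Therefore, for $d>d_0$,
\begin{equation}\label{eq:diff}
p\{\DCV(d)-\DCV(d_0)\}=2\sum_k\frac{n_k}n\tr(Q_kD)-\Gamma_d+o_p(1).
\end{equation}
Under 5.a, Lemma~\ref{lem:gaina} bounds \eqref{eq:diff} below by $(d-d_0)\{2\sigma^2-\lambda_1(T)\}+o_p(1)$. Under 5.b, Lemma~\ref{lem:gainb} bounds it below by $\sum_k(n_k/n)\tr\{Q_k(2D-\Sigma)\}+o_p(1)$. By Assumption 6.2, both bounds are at least $c+o_p(1)$. \qed

\subsection{Supporting lemmas and their proofs}

\begin{lem}\label{lem:basic}
We have $\max_k\|F_k\|^2=o_p(n)$ and $\omega_{d_0}=o_p(1)$. With probability tending to one, for all $k$:
\begin{itemize}\itemsep0pt
\item[(i)] $p\le Cn$ and $\|E\|^2\le Cn$, and $\|\Sigma\|\le C$ under 5.b;
\item[(ii)] $\lambda_{d_0}\ge\lambda_{d_0}^k\ge cp$ and $\lambda^k_{d_0+1}\le\lambda_{d_0+1}\le\lambda_1(T)$;
\item[(iii)] $\|(I-P_k^{d_0})L\|\le C$ and $\sum_i\|(I-P_k^{d_0})x_i-e_i\|^2\le Cn$;
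\item[(iv)] if $d_0<l\le d_{\max}$ and $u\in\mathbb R^n$ is the left singular vector of $X_{-k}$ paired with $\phi_l^k$, padded with zeros, then $|u^\top E\phi_l^k/\sqrt n-(\lambda_l^k)^{1/2}|\le Cp^{-1/2}$.
\end{itemize}
\end{lem}

\begin{proof}
Under 5.a, Assumption 3.5 gives $\|E\|_F^2/(np)\to\sigma^2$ in probability, while $\|E\|_F^2\le n\|E\|^2\le2\sigma^2n^2$. Under 5.b, $\Sigma\preceq2D\preceq CI$ and (R1) applies. This proves (i).

Next, $\max_k\|F_k\|^2\le(n_*\sum_i\|f_i\|^4)^{1/2}=o_p(n)$. So all singular values of all $F_{-k}$ exceed $c\sqrt n$, and (ii) follows from Weyl's inequality.

With $P=P_k^{d_0}$, we have
\[
c\sqrt n\,\|L^\top(I-P)\|\le\|F_{-k}L^\top(I-P)\|\le\|X_{-k}(I-P)\|+\|E\|\le2\|E\| ,
\]
which is the first bound in (iii). Let $P_L$ project onto the columns of $L$. It has the same rank as $P$, so $\|P-P_L\|=\|(I-P)P_L\|\le Cp^{-1/2}$. Hence
\[
\|(I-P)x_i-e_i\|\le C\|f_i\|+\|P_Le_i\|+Cp^{-1/2}\|e_i\| .
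\]
The squares sum to at most $C(n+\|E\|^2)$, which proves (iii). Likewise $w_s^{k,d_0}\le C(\|l_s\|^2+1)/p$, and $\max_s\|l_s\|^2=O_p(\sqrt p)$.

For (iv), $\|LF^\top u\|\le\|X^\top u\|+\|E\|\le C\sqrt n$, so $\|F^\top u\|\le C\sqrt{n/p}$. Also $\|L^\top\phi_l^k\|\le C$ by (iii). Subtract $u^\top FL^\top\phi_l^k$ from $u^\top X\phi_l^k=(n\lambda_l^k)^{1/2}$.
\end{proof}

\begin{lem}\label{lem:compare}
(i) If $R$ and $R'$ project onto $t$ leading eigenvectors of the symmetric matrices $A$ and $A'$, then $\tr R'(A-A')\le\tr R(A-A')$.

(ii) Let $\lambda_{j+1}<z<\lambda_j^k$, $G_k=(z-S_k)^{-1}$ and $A_k=X_kG_kX_k^\top/n$. Let $R$ and $R_k$ project onto the eigenvectors numbered $j+1,\dots,j+t$ of $S$ and $S_k$. Then $I-A_k\succ0$ and
\[
\|X_kR_k\|_F\le\|I-A_k\|\,\frac{z-\lambda^k_{j+t}}{z-\lambda_{j+1}}\,\|X_kR\|_F .
\]
\end{lem}

\begin{proof}
Part (i) follows from $\tr R'A\le\tr RA$ and $\tr R'A'\ge\tr RA'$.

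For (ii), put $Z=X_k/\sqrt n$ and $G=(z-S)^{-1}$. The matrix $\bigl(\begin{smallmatrix}z-S_k&Z^\top\\Z&I\end{smallmatrix}\bigr)$ has the Schur complements $z-S$ and $I-A_k$. Both $z-S$ and $z-S_k$ are invertible with exactly $j$ negative eigenvalues, so additivity of inertia gives $I-A_k\succ0$. From $G-G_k=GZ^\top ZG_k$ we get $G_kZ^\top=GZ^\top(I-A_k)$, and then
\[
G-G_k=GZ^\top(I-A_k)ZG=G_kZ^\top(I-A_k)^{-1}ZG_k .
\]
The first $j$ eigenvalues of $S$ and $S_k$ become negative in $G$ and $G_k$. So $R$ and $R_k$ project onto \emph{leading} eigenvectors of $G$ and $G_k$. By (i),
\[
\frac{\|ZG_kR_k\|_F^2}{\|I-A_k\|}\le\tr R_k(G-G_k)\le\tr R(G-G_k)\le\|I-A_k\|\,\|ZGR\|_F^2 .
\]
Finally, $\|ZG_kR_k\|_F\ge\|ZR_k\|_F/(z-\lambda^k_{j+t})$ and $\|ZGR\|_F\le\|ZR\|_F/(z-\lambda_{j+1})$.
\end{proof}

\begin{lem}\label{lem:gaina}
For $d_0<d\le d_{\max}$, $\Gamma_d\le(d-d_0)\lambda_1(T)+o_p(1)$.
\end{lem}

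\begin{proof}
Use Lemma~\ref{lem:compare}(ii) with $j=d_0$, $t=d-d_0$ and $z=\sqrt p$. By Lemma~\ref{lem:basic}, $G_k\succeq-(C/p)I$ and $\max_k\|X_k\|^2=o_p(np)$. So $\|I-A_k\|\le1+o_p(1)$, and the ratio of eigenvalue distances is $1+o_p(1)$, uniformly in $k$. Square and sum over $k$, using $\sum_k\|X_kR\|_F^2/n=\lambda_{d_0+1}+\dots+\lambda_d$.
\end{proof}

\begin{lem}\label{lem:penalty}
Under Assumption~6, $n^{-1}\sum_{i,s}w_s^{k,d}(e_{is}^2-D_{ss})=o_p(1)$ for $d\le d_{\max}$.
\end{lem}

\begin{proof}
The leverages $w_s=w_s^{k,d}$ are functions of $X_{-k}$, with $\sum_sw_s=d$ and $\sum_sw_s^2\le d\omega_d$. Under 5.b, conditioning on $X_{-k}$ shows that $\sum_sw_s(e_{is}^2-D_{ss})$ has second moment at most $C\E\omega_d\to0$. Under 5.a this sum equals
\[
\sum_s(w_s-d/p)e_{is}^2+d(\|e_i\|^2/p-\sigma^2).
\]
The first term has second moment at most $C\E\omega_d$ by Assumption 6.3. The second averages to $o_p(1)$ over $i$ by Assumption 3.5.
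\end{proof}

This completes the proof under 5.a. Two more lemmas are needed under 5.b.

\begin{lem}\label{lem:norm}
Let $Y$ be as in (R1). Let $W\succeq0$ and $A$ be independent of $Y$, with $\|A\|\le1$ and $\alpha\|W\|\le1-c$ for a fixed $\alpha>0$. Then
\begin{align}
\|YW^{1/2}\|^2/m&\le1/\alpha+\tr\{W(I-\alpha W)^{-1}\}/m+o_p(1),\label{eq:edge}\\
\|YA\|&\le\sqrt m+\|A\|_F+o_p(\sqrt m).\label{eq:chevet}
\end{align}
\end{lem}

\begin{proof}
By conditioning and passing to subsequences, we may take $W$ deterministic and $H_p$ convergent. The function $\psi=\psi_{p/m,H_p}$ is convex on $(0,\alpha]$ and tends to infinity at zero. So every number above $\psi(\alpha)$ equals $\psi(\alpha')$ for some $\alpha'<\alpha$ with $\psi'(\alpha')<0$. By (R2), $\mu_{p/m,H_p}$ is supported in $[0,\psi(\alpha)]$. Now (R3) and (R1) give \eqref{eq:edge}.

For $W=AA^\top$, $\psi(\alpha)\le1/\alpha+\|A\|_F^2/\{m(1-\alpha)\}$. The infimum over $\alpha\in(0,1)$ is $(1+\|A\|_F/\sqrt m)^2$. A finite set of values of $\alpha$ attains it to any given accuracy, uniformly in $A$.
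\end{proof}

\begin{lem}\label{lem:gainb}
Under 5.b, $\Gamma_d\le\sum_k(n_k/n)\tr(Q_k\Sigma)+o_p(1)$ for $d_0<d\le d_{\max}$.
\end{lem}

\begin{proof}
A bar denotes division by $\sqrt n$, and $\tau(A)=\tr(\Sigma A)/n$. Step~1 collects the probability estimates. Steps 2 and~3 are deterministic. They show that the number $\theta(1-b)^2$, defined below, is an upper bound for the held-out variance of a component and a lower bound for its population variance.

\medskip
\emph{Step 1: three estimates.}

(a) By Lemma~\ref{lem:basic}(iii), $\|Q_kx_i\|\le\|Q_ke_i\|+C\|f_i\|$. Since $Q_k$ is independent of $e_i$, it follows that $\sum_i\|Q_kx_i\|^4=O_p(n)$. By Cauchy--Schwarz, the largest contribution of any $2n^{2/3}$ rows to $\Gamma_d$ is $o_p(1)$.

(b) Fix $z,\varepsilon>0$. Call fold $k$ \emph{bad} if $z$ is at distance at least $\varepsilon$ from the spectrum of $S_k$ and $\|\bar E_kG_k\bar E_k^\top-\tau(G_k)I\|>\varepsilon$. When the distance condition holds, each entry of this matrix has second moment at most $C/(n\varepsilon^2)$ given $X_{-k}$. So fold $k$ is bad with probability at most $Cn_*^2/(n\varepsilon^4)$, and the bad folds contain $o_p(n^{2/3})$ rows.

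(c) Fix $z,\eta>0$ and an integer $N$. Group the folds into $N$ blocks $J$ of $n/N+o(n)$ rows each. Applying 5.b one fold at a time shows that $E_J$ is independent of $(L,F_{-J},E_{-J})$. Let $T_J=\bar E_{-J}^\top\bar E_{-J}$. Let $B_J$ equal $(z-T_J)^{-1}$ on the eigenvectors of $T_J$ with eigenvalue below $z-\eta$, and zero on the others. Let $V_J$ be spanned by those other eigenvectors and by the columns of $B_JL$ and $B_JE_{-J}^\top F_{-J}$. Apply \eqref{eq:chevet} to a multiple of $\Sigma^{1/2}B_J^{1/2}$, and to the projection onto $\Sigma^{1/2}V_J$. This gives
\begin{align}
\|\bar E_JB_J^{1/2}\|&\le\tau(B_J)^{1/2}+C(N\eta)^{-1/2}+o_p(1),\label{eq:far}\\
\|\bar E_Jv\|&\le\{N^{-1/2}+(\dim V_J/n)^{1/2}+o_p(1)\}\,\|\Sigma^{1/2}v\|\quad\text{for all }v\in V_J.\label{eq:near}
\end{align}

Every subsequence has a further subsequence along which (R1), Lemma~\ref{lem:basic} and (a)--(c) hold almost surely, for all $N$ and all rational $z,\varepsilon,\eta$. It suffices to prove the lemma with an $o(1)$ error for each such outcome, so fix one. Define the measures $\nu_n$ by $\int g\,d\nu_n=\tau(g(T))$. By compactness we may assume that $\nu_n\to\nu$ weakly and that $\lambda_l\to\theta_l$ for $d_0<l\le d$. Put $\theta_{d_0}=\infty$.

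We shall use one more fact. If $A,A'\succeq0$ differ by a matrix of rank $o(n)$, then
\begin{equation}\label{eq:rank}
\tau(g(A))-\tau(g(A'))\to0\quad\text{for continuous $g$ vanishing at infinity.}
\end{equation}
For $g(x)=(1+x)^{-q}$ the difference $g(A)-g(A')$ has rank $o(n)$ and norm at most one. The general case follows by uniform approximation.

\medskip
\emph{Step 2: the held-out variance.}
Let the columns of $U$ be $d$ leading left singular vectors of $X$, and let $U_k$ be its rows in $M_k$. The min--max principle gives $(1-\|U_k\|^2)\lambda_l\le\lambda_l^k\le\lambda_l$ for $l\le d$. Call fold $k$ \emph{regular} if $\|U_k\|^2\le n^{-1/3}$. Since $\sum_k\|U_k\|_F^2=d$, the other folds contain at most $dn^{1/3}n_*=o(n^{2/3})$ rows.

Split $\{d_0+1,\dots,d\}$ into maximal runs on which $\theta_l$ is constant. It suffices to treat one run $j+1,\dots,j+t$, with common limit $\theta<\theta_j$. Let $R$ and $R_k$ be as in Lemma~\ref{lem:compare}. By Weyl's inequality, at most $j+d_0$ eigenvalues of $T$ exceed $\lambda_{j+1}$. So $\nu$ is supported in $[0,\theta]$. Put
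\[
b(z)=\int\frac{d\nu(x)}{z-x}\quad(z>\theta),\qquad b=\lim_{z\downarrow\theta}b(z).
\]
Take rationals $z\in(\theta,\theta_j)$ and $0<\varepsilon<\min(z-\theta,\theta_j-z)$. For large $n$ and every regular $k$, the spectrum of $S_k$ is at distance at least $\varepsilon$ from $z$. Then \eqref{eq:rank} gives $\tau(G_k)\to b(z)$. Splitting $L$ by $P_k^{d_0}$ and using Lemma~\ref{lem:basic} shows that $G_kL$ and $L^\top G_kL$ are bounded. Since $\|\bar F_k\|\to0$, we get $A_k=\bar E_kG_k\bar E_k^\top+o(1)$. Thus, uniformly over regular folds that are not bad,
\[
\|A_k-b(z)I\|\le\varepsilon+o(1).
\]
Because $A_k\prec I$, this forces $b(z)\le1$, and hence $b\le1$. Apply Lemma~\ref{lem:compare}(ii) to these folds and (a) to the rest. We have $\sum_k\|\bar X_kR\|_F^2\to t\theta$, so letting $\varepsilon\downarrow0$ and then $z\downarrow\theta$ gives
\begin{equation}\label{eq:upper}
\limsup\sum_k\|\bar X_kR_k\|_F^2\le t\,\theta(1-b)^2 .
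\end{equation}

\medskip
\emph{Step 3: the population variance.}
Let $\phi=\phi_l^k$, with $l$ in the run and $k=k(n)$ any regular fold. We claim that
\begin{equation}\label{eq:lower}
\liminf\|\Sigma^{1/2}\phi\|\ge\sqrt\theta\,(1-b).
\end{equation}
Regular folds contain $n-o(n)$ rows, so \eqref{eq:upper} and \eqref{eq:lower} prove the lemma. We may assume $\theta>0$. Take $\eta<\theta/2$ with $\kappa=N\eta\ge1$, and $z\in(\theta,\theta+\eta)$. The constants below do not depend on $N$, $\eta$ or $z$.

We first bound the two unknown quantities in \eqref{eq:far} and \eqref{eq:near}. Fix $z'\in(\theta,z)$, and let $\Pi$ be the spectral projection of $T$ for $[0,z']$. It has bounded corank, and $\Pi T_J\Pi\preceq\Pi T\Pi\preceq z'I$. Let $g\ge0$ be continuous, vanish at infinity, and equal $1/(z-x)$ on $[0,z']$. Then $B_J\preceq g(T_J)$. By \eqref{eq:rank} and monotonicity of the inverse,
\[
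\tau(B_J)\le\tau\{(z-\Pi T_J\Pi)^{-1}\}+o(1)\le\tau\{(z-\Pi T\Pi)^{-1}\}+o(1)\le b+o(1).
\]
Since $T_J\preceq T$, the dimension of $V_J$ is at most $2d_0$ plus the number of eigenvalues of $T$ in $[\theta-\eta,\infty)$. Each corresponding unit eigenvector $v$ satisfies $\theta/2\le\|\bar Y\|^2v^\top\Sigma v\le Cv^\top\Sigma v$. Therefore
\[
\limsup\frac{\dim V_J}n\le C\nu[\theta-\eta,\theta]\le\eta\,h(\eta),\qquad h(\eta)=C\int_{[\theta-\eta,\theta]}\frac{d\nu(x)}{\theta-x}.
\]
Here $h(\eta)\to0$ as $\eta\downarrow0$, because $b$ is finite.

Now let $u$ be as in Lemma~\ref{lem:basic}(iv). Then $\bar X^\top u=\sqrt\theta\,\phi+o(1)$, and by (a) also $\bar X\phi=\sqrt\theta\,u+o(1)$. Substituting $X=FL^\top+E$ in these two equations gives
\[
(\theta-T_J)\phi=\sqrt\theta\,\bar E_J^\top u_J+\sqrt\theta\,L\bar F^\top u+\bar E_{-J}^\top\bar F_{-J}L^\top\phi+o(1).
\]
Write $o'(1)$ for terms that vanish when $n\to\infty$ and then $z\downarrow\theta$. Replace $\theta$ by $z$ on the left and multiply by $B_J$. Since $\|B_J\|\le1/\eta$ and $I-B_J(z-T_J)$ maps into $V_J$, we obtain
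\begin{equation}\label{eq:cavity}
\phi=\sqrt\theta\,B_J\bar E_J^\top u_J+v_J+o'(1),\qquad v_J\in V_J .
\end{equation}
By \eqref{eq:far}, $\|v_J-\phi\|\le C\eta^{-1/2}\|u_J\|+o'(1)$.

Lemma~\ref{lem:basic}(iv) says that $\sum_Ju_J^\top\bar E_J\phi=\sqrt\theta+o(1)$. Insert \eqref{eq:cavity} in the term for block $J$. Bound its first part by \eqref{eq:far} and its second by \eqref{eq:near}. Using $\sum_J\|u_J\|^2=1$ and $\sum_J\|u_J\|\le\sqrt N$, we find
\[
\sqrt\theta\le\sqrt\theta\,\bigl(\sqrt b+C\kappa^{-1/2}\bigr)^2+\bigl(1+\sqrt{\kappa\,h(\kappa/N)}\,\bigr)\bigl(\|\Sigma^{1/2}\phi\|+C\kappa^{-1/2}\bigr)+o'(1).
\]
Let $n\to\infty$, $z\downarrow\theta$, $N\to\infty$ and $\kappa\to\infty$, in this order. This gives \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lev}}

Let $\phi=\phi_l^k$ with $d_0<l\le d_{\max}$, and write $\psi=\psi_{\rho,H}$. All estimates below are uniform in $k$ and $l$. By Weyl's inequality and (R2),
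\[
\lambda_l^k\ge\lambda_{l+d_0+n_*}(T)\ge\psi(\alpha)-o_p(1).
\]
So Lemma~\ref{lem:basic}(iv) gives $\|E\phi\|^2/n\ge\psi(\alpha)-o_p(1)$.

Fix $\gamma>0$ with $\alpha(1+\gamma)\limsup\|\Sigma\|<1$. Split the coordinates into $N$ groups of size at most $\lceil p/N\rceil$. Let $\Pi$ project onto one group, and put $A=(I+\gamma\Pi)^{1/2}$. The matrix $W=\Sigma^{1/2}A^2\Sigma^{1/2}$ differs from $\Sigma$ by rank at most $\lceil p/N\rceil$. The same is true of the bounded matrices $W(I-\alpha W)^{-1}$ and $\Sigma(I-\alpha\Sigma)^{-1}$. By \eqref{eq:edge}, $\|EA\|^2/n\le\psi(\alpha)+C/N+o_p(1)$. On the other hand,
\[
\|E\phi\|^2\le\|EA\|^2\,\|A^{-1}\phi\|^2=\|EA\|^2\Bigl(1-\frac{\gamma}{1+\gamma}\|\Pi\phi\|^2\Bigr).
\]
Hence $\|\Pi\phi\|^2\le C/N+o_p(1)$ for each of the $N$ groups. As $N$ is arbitrary and $\omega_{d_0}=o_p(1)$, it follows that $\omega_{d_{\max}}=o_p(1)$. \qed

\end{document}
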